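\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}

\title{The Cost of Certified Data Removal from Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A request to remove a training record can be honored in two obvious ways: train with differential privacy and ignore the request, or re-train. Certified removal was proposed as a middle ground. How much is there to gain in the middle? For large-margin linear classification, we show that there is almost nothing to gain if the model is private or small. Consider a private model, trained on $n$ records with margin $\gamma\le 1/\mathrm{polylog}(n)$, that supports $\epsilon$-certified removal by reading $q$ retained records per request. We prove that its best possible error is $1/(\gamma^2(\epsilon n+\sqrt{qn}))$, up to logarithmic factors. The two terms are attained by ignoring the request and by re-training on a subsample. Without privacy, the same trade-off holds up to factors polynomial in the model size and $1/\gamma$. We also show that a deterministic mechanism, such as the Newton update, either exposes the retained records or gains only logarithmic factors over ignoring the request.
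\end{abstract}

\section{Introduction}

When a person withdraws a record from a training set, the models trained on it should change accordingly. \citet{guo} formalized this requirement as \emph{certified removal} and proposed to meet it for linear classifiers with one Newton step on a randomly perturbed loss. They pictured a spectrum. At one end, differential privacy makes removal free but costs accuracy. At the other, re-training keeps the accuracy but goes through all of the data. They asked for mechanisms in between, with cost at most linear in the number $n$ of records. Can an accurate linear classifier support removal at a cost far below $n$?

We answer this question with lower bounds that hold for arbitrary training algorithms and arbitrary removal mechanisms. We charge a mechanism only for the retained records that it reads. If the model is differentially private with a constant privacy parameter, we determine the trade-off between error, certification and cost up to logarithmic factors (Theorems~\ref{thm:private} and~\ref{thm:upper}). At every point of this trade-off, one of two baselines is optimal: ignoring the request, or re-training on a subsample. For models that are small rather than private, we obtain the same dependence on $n$, the certification parameter and the cost (Theorem~\ref{thm:small}). This case includes models that store their Hessian.

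The method of \citet{guo} has a second distinctive feature: all noise is drawn during training, and removal is deterministic. We determine the best error of this design when the retained records must stay private across a removal. Even with unlimited access to the data, it is essentially the error of ignoring the request (Theorem~\ref{thm:det}). All proofs are in the appendix.

\section{Certified Removal and Its Cost}

A \emph{record} is a pair $z=(\bx,y)$ with $\bx\in\R^d$, $\|\bx\|_2\le1$ and $y\in\{\pm1\}$. Fix $n\ge2$. A \emph{dataset} is a family $\D=(z_i)_{i\in I}$ with identifiers $I\subseteq\{1,\dots,2n\}$ and $|I|\ge n$. We require nothing on datasets of other sizes. A randomized learner $A$ maps $\D$ to a \emph{model} $h$ in a standard Borel space. The model determines a classifier and may hold further information, such as a Hessian or a random seed.

A distribution $P$ over records has \emph{margin} $\gamma\in(0,1]$ if some unit vector $\bw$ satisfies $y\bw^\top\bx\ge\gamma$ almost surely. We write $\err_P(h)$ for the classification error of $h$. For a linear classifier $\bw$, a record with $y\bw^\top\bx\le0$ counts as an error. The learner has \emph{error} $\alpha$ if $\E\,\err_P(A(\D))\le\alpha$ for every $P$ with margin $\gamma$ and every $I$, where the records are drawn independently from $P$.

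A removal mechanism $M$ maps a model, a dataset with $|I|>n$, and an identifier $i\in I$ to a new model. Following \citet{guo}, $M$ is \emph{$(\epsilon,\delta)$-certified} for $A$ if, for all $\D$, $i$ and events $\T$,
\begin{equation}\label{eq:cr}
\Pr[M(A(\D),\D,i)\in\T]\le e^{\epsilon}\Pr[A(\D\setminus i)\in\T]+\delta,
\end{equation}
and the same holds with the two probabilities exchanged. Our lower bounds use only~\eqref{eq:cr}.

\paragraph{Removal cost.} The mechanism receives $h$, $I$, $i$ and $z_i$ for free. It may then read other records $z_j$, choosing each identifier $j$ adaptively. Its computation and randomness are unlimited. It has \emph{cost} $q$ if, for every $\D$ and $i$, it reads at most $q$ records in expectation when $h\sim A(\D)$. As in the original definition, the model is the only state besides the dataset. Any cache or search index must therefore be counted as part of the model.

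\paragraph{Necessity of restricting the model.} A model that contains a copy of $\D$ supports exact removal at cost zero. We consider two separate ways to exclude this. A learner has \emph{size} $S$ if its models come from a fixed set of at most $2^S$ elements. A learner is \emph{private} if it is $(1,\delta)$-differentially private \citep{dmns}, that is,
\[
\Pr[A(\D)\in\T]\le e\cdot\Pr[A(\tilde\D)\in\T]+\delta
\]
whenever $\tilde\D$ is obtained from $\D$ by replacing one record.

\paragraph{Relationship to differential privacy.} Privacy with parameter $1$ is much weaker than the privacy that would make removal unnecessary. The guarantee in~\eqref{eq:cr} degrades linearly over repeated requests, so supporting $T$ requests with a constant total parameter calls for $\epsilon\approx1/T$. The regime of interest is thus $\epsilon\ll1$.

Throughout, $\epsilon,\delta\in[0,1]$ and $q\in[0,2n]$, and $c,C>0$ denote universal constants.

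\section{Lower Bounds}

Certification keeps a model accurate over about $1/\epsilon$ consecutive removals. In each of our constructions, a sequence of at most this many removals raises a question that could not be anticipated during training. The mechanism then has to search the data for the answer.

\subsection{Small Models}

\begin{theorem}\label{thm:small}
Let $d\ge C\ln n$, $\gamma^{-2}\ge C\ln^5n$, and let $1\le S\le n$ be an integer. Suppose that $A$ has size $S$, that its classifiers are linear, and that it has an $(\epsilon,\delta)$-certified mechanism of cost $q$. Then its error satisfies
\[
\alpha\ \ge\ \frac{c}{\big(S+(\epsilon+\delta)n+\sqrt{Sqn}\,\big)\ln n}.
\]
\end{theorem}

The hard dataset stores a table of bits, with each entry repeated at random positions. A few further records serve as a pointer. Removing about half of the pointer records selects one entry of the table, and every consistent linear classifier reveals that entry in the sign of one weight.

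A weight vector and a Hessian stored with $b$ bits per entry have size $O(d^2b)$. For $d$ and $b$ logarithmic in $n$, storing the Hessian therefore changes the bound by logarithmic factors only.

\subsection{Private Models}

For private models we obtain the sharp dependence on the margin as well. The model may now have any size, and its classifier need not be linear.

\begin{theorem}\label{thm:private}
Let $d\ge\gamma^{-2}\ge C\ln^5n$. Suppose that $A$ is private and has an $(\epsilon,\delta)$-certified mechanism of cost $q$. Then its error satisfies
\[
\alpha\ \ge\ c\,\min\left\{1,\ \frac{1}{\gamma^2\big(1+(\epsilon+\sqrt\delta)\,n+\sqrt{qn}\,\big)\ln^9n}\right\}.
\]
\end{theorem}

The previous construction does not suffice here, because a large private model can hold a noisy copy of the whole table. Instead, we use pairs of separable distributions that demand different classifiers and differ only in high-order moments along a hidden direction. Both can be obtained by removing records from one fixed distribution, so the training set says nothing about that direction.

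The order of the requests matters. The first group of removals creates the difference in the high-order moments. Certification forces the model to forget each removed record at once, and we show that the model then cannot register this difference. The second group makes the data separable, but it is identically distributed in the two cases. Only by reading retained records can the mechanism tell the cases apart.

Rearranging Theorem~\ref{thm:private} shows that the linear cost sought by \citet{guo} is nearly optimal for models close to the classical error rate $1/(\gamma^2n)$.

\begin{corollary}
In the setting of Theorem~\ref{thm:private}, suppose that $\alpha\le F/(\gamma^2n)<c$. Then
\[
\epsilon+\sqrt\delta+\frac1n\ \ge\ \frac{c}{2F\ln^9n}\qquad\text{or}\qquad q\ \ge\ \frac{c^2\,n}{4F^2\ln^{18}n}.
\]
\end{corollary}

\subsection{Deterministic Mechanisms}

The Newton update is a deterministic function of $(h,\D,i)$. So are its variants that use a diagonal Hessian, take several steps, or minimize the perturbed loss exactly. Loss perturbation was invented to make training private \citep{cms}, and one would like removal to preserve this protection for the people who stay.

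We say that $(A,M)$ \emph{protects retained records} if, for every $i$, the pair $(h,M(h,\D,i))$ with $h\sim A(\D)$ is $(1,\delta)$-differentially private with respect to every record other than $z_i$. Re-training a private learner with fresh noise has this property, after halving its privacy parameter. Without fresh noise, the property is expensive.

\begin{theorem}\label{thm:det}
Let $d\ge\gamma^{-2}\ge C\ln^5n$. Suppose that $M$ is deterministic and $(\epsilon,\delta)$-certified for $A$, and that $(A,M)$ protects retained records. Then, whatever the cost of $M$,
\[
\alpha\ \ge\ c\,\min\left\{1,\ \frac{1}{\gamma^2\big(1+(\epsilon+\sqrt\delta)\,n\big)\ln^9n}\right\}.
\]
\end{theorem}

\section{Removal Mechanisms}

The lower bounds are matched by simple mechanisms built from standard tools. We make no attempt to optimize their running time.

\begin{theorem}\label{thm:upper}
Let $\Gamma=\gamma^{-2}\ln n$. In every dimension there are private learners of linear classifiers with the following properties.
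\begin{enumerate}[(i)]
\item The error is at most $C\Gamma/(\epsilon n)$. Ignoring the request is $(\epsilon,0)$-certified and protects retained records.
\item The error is at most $C\Gamma/\sqrt{qn}$. Re-training on a subsample is $(0,0)$-certified and has cost $q$.
\item The error is at most $C\Gamma/(\sqrt\delta\,n)$. A deterministic mechanism is $(0,0)$-certified and protects retained records.
\end{enumerate}
Parts (i) and (ii) also hold with $\Gamma=d\ln(5/\gamma)$ for learners of size $O(\Gamma+\ln n)$.
\end{theorem}

\paragraph{Tightness.} Up to logarithmic factors, Theorem~\ref{thm:private} is tight whenever $\delta\le\epsilon^2+q/n$, and Theorem~\ref{thm:det} is tight for all $\epsilon$ and $\delta$. Theorem~\ref{thm:small} is tight in the same sense when $\delta\le\epsilon$, the quantities $d$, $1/\gamma$ and $S$ are polylogarithmic in $n$, and $S\ge C(d\ln(5/\gamma)+\ln n)$.

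\paragraph{Range of parameters.} Some upper limit on $n$ in terms of $\gamma$ is necessary. For fixed $d$ and $\gamma$, a model can store a noisy mistake count for every classifier in a finite net, and remove a record exactly by subtraction. This has cost zero and error $O(1/n)$, with a constant that is exponential in $d$.

\paragraph{Least-squares and logistic regression.} Least squares admits exact removal from stored sums, and Newton updates are accurate for well-conditioned smooth losses. Our bounds do not conflict with this, because such learners need not have small classification error on every distribution with a margin. The bounds do carry over to the unregularized logistic risk of a linear model. That risk is at least $\ln2$ times the classification error, whereas some weight vector of norm $\gamma^{-1}\ln n$ has risk at most $1/n$.

\section{Related Work}

\citet{sekhari} showed that a stored Hessian gives a larger deletion capacity than differential privacy for smooth convex losses. \citet{huang} found the capacity of methods based on differential privacy, and \citet{regehr} gave near-optimal utility bounds for smooth strongly convex losses. \citet{vanw} compared first-order removal with re-training, and \citet{partial} gave excess-risk lower bounds under partial information about the retained data. Closest to Theorem~\ref{thm:small} are the memory lower bounds of \citet{chera}, for realizability testing, and of \citet{radic}, for specified learners. In both, the mechanism cannot read the retained data. To our knowledge, ours are the first tight bounds on the number of retained records read in which the learner may be designed for removal and is constrained only by accuracy and by size or privacy.

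\citet{cohen} showed that removal can expose retained records, and \citet{kaplan} combined removal with privacy under continual observation. Theorem~\ref{thm:det} requires privacy across a single removal and isolates the role of fresh noise. Removal by subtracting from sums goes back to \citet{cao}, and removal by subsampling appears in \citet{ullah}. The rate in Theorem~\ref{thm:upper}(i) is due to \citet{nuz}. We include a short proof that applies the exponential mechanism \citep{mt} to a random finite class, as in \citet{bns}.

Our proofs borrow several ideas. The last step of Theorem~\ref{thm:small} is a bound for search with advice in the manner of \citet{yao}, proved by the multi-instance method \citep[see][]{chung}. The two-block, moment-matching gadget in Lemma~\ref{lem:pairs} is that of \citet{dagan}, who studied non-interactive local privacy. We need all the distributions to be dominated by a single one, so we rebuild the gadget using the hidden-direction method of \citet{dks}. Lemma~\ref{lem:channel} rests on the link between local privacy and statistical queries \citep{klnrs}, and our hybrid argument is modeled on that of \citet{cheu} for pan-privacy. In those models the data can be seen only in a restricted way. Here the learner sees all of the data at once, and the mechanism can return to it.

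\section{Conclusion}

For large-margin linear classification with a private or small model, certified removal cannot substantially improve on both differential privacy and re-training on a subsample. Four questions remain. (1) We do not know whether the factor $\sqrt S$ in Theorem~\ref{thm:small} is necessary. Our argument meets the known barrier for function inversion with advice \citep{cgk}. (2) We have not optimized the logarithmic factors, or the dependence on $\delta$ in Theorem~\ref{thm:private}. (3) Our requests depend on the data, although not on the model, and uniformly random requests may be cheaper to serve. (4) Our bounds do not cover systems that keep a large secret index outside the certified model.

\appendix
\section{Appendix}

\subsection{Repeated Removal}

Certification, accuracy and cost are all defined for freshly trained models. Our first lemma transfers them to a sequence of removals.

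\begin{lemma}\label{lem:chain}
Let $M$ be $(\epsilon,\delta)$-certified for $A$. Fix datasets $\D_0,\dots,\D_N$ with $\D_{t+1}=\D_t\setminus i_t$. Let $h_0\sim A(\D_0)$ and $h_{t+1}=M(h_t,\D_t,i_t;r_t)$, where the $r_t$ are independent coins. For all measurable $f_0,\dots,f_N\ge0$,
\[
\E\min\Big\{1,\sum_{t=0}^Nf_t(h_t,r_t)\Big\}\le e^{N\epsilon}\Big(N\delta+\sum_{t=0}^N\E_{h\sim A(\D_t),\,r}\,f_t(h,r)\Big).
\]
\end{lemma}

\begin{proof}
Let $u_t(h)\in[0,1]$ be the expectation of $\min\{1,\sum_{j\ge t}f_j(h_j,r_j)\}$ when the process starts from $h_t=h$. For $t<N$,
\[
u_t(h)\le\E_rf_t(h,r)+\E_r\,u_{t+1}(M(h,\D_t,i_t;r)).
\]
Integrating~\eqref{eq:cr} over level sets extends it to functions with values in $[0,1]$. Hence
\[
\E_{A(\D_t)}u_t\le\E_{A(\D_t)}f_t+e^\epsilon\,\E_{A(\D_{t+1})}u_{t+1}+\delta.
\]
Iterate this inequality and use $u_N\le\E_rf_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

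Put $V=S+(\epsilon+\delta)n+\sqrt{Sqn}$. Let $L$ be the least positive integer such that $R=2^L$ satisfies $R/L\ge2\cdot10^4\,V$. Since $1\le V=O(n^{3/2})$, we have $L=O(\ln n)$ and $R=O(V\ln n)$. We assume that $\alpha\le1/(40R)$ and derive a contradiction.

\paragraph{The distributions.} Use $L+2\le d$ coordinates, with basis $\be_1,\dots,\be_L,\be_0,\be_*$, and view $u\in\{\pm1\}^L$ as a vector in the first $L$ of them. For $j\le L$ and $\sigma\in\{\pm1\}$, define \emph{pointers} and \emph{entries} by
\[
\bp_{j,\sigma}=\sigma\be_j-\be_0,\qquad \bk_{u,\sigma}=-u+L\be_0+\sigma\be_*.
\]
We call $u$ the \emph{key} of the entry. All these vectors have norm at most $L+1$. A vector $\bv$ is turned into the record $(y\bv/(L+1),y)$ with a uniform label $y$. A linear classifier $\bw$ is correct on this record exactly when $\bw^\top\bv>0$.

For a table $s\in\{\pm1\}^R$ indexed by keys, and a key $a$, let $P_{a,s}$ be the distribution obtained by choosing $\bv$ uniformly among the $L$ pointers $\bp_{j,a_j}$ and the $R$ entries $\bk_{u,s_u}$. The vector $\bw=(L+1)a+L\be_0+(L+1)s_a\be_*$ satisfies $\bw^\top\bp_{j,a_j}=1$ and $\bw^\top\bk_{a,s_a}=1$. For $u\ne a$,
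\[
\bw^\top\bk_{u,s_u}\ge-(L+1)(L-2)+L^2-(L+1)=1.
\]
Since $\|\bw\|_2\le(L+2)^{3/2}$, the distribution $P_{a,s}$ has margin $(L+2)^{-5/2}\ge\gamma$. Moreover,
\[
\sum_{j=1}^L\bp_{j,a_j}+\bk_{a,s_a}=s_a\be_*.
\]
So every linear classifier with zero error on $P_{a,s}$ has an $\be_*$-coordinate of sign $s_a$. Any nonzero error is at least $1/(R+L)\ge1/(2R)$.

\paragraph{A decoder.} Draw $s$ uniformly. Let $\D_0$ consist of $2n$ independent records whose vectors are uniform among all $2L$ pointers and the $R$ entries $\bk_{u,s_u}$. Let $h_0\sim A(\D_0)$, and draw a key $a$ uniformly and independently.

The decoder is given $h_0$, $a$, and all pointer records with their identifiers. Using $M$, it removes in order of identifier the $N$ records whose vector is one of the $\bp_{j,-a_j}$. It gives up if this takes more than $n$ removals, or as soon as the total number of reads would exceed $T=qn/V+1$. Otherwise it outputs the sign of the $\be_*$-coordinate of the final classifier. It \emph{succeeds} if it outputs $s_a$.

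Let $N_0=n/(100V)\le n$. Since $\E N\le2nL/R\le N_0/100$, we have $\Pr[N>N_0]\le0.01$. Given $a$, $s$ and the surviving identifiers, the surviving records are independent draws from $P_{a,s}$. So whenever $N\le N_0$, a model freshly trained on them has nonzero error with probability at most $2R\alpha\le0.05$.

For each outcome of $(s,\D_0,a)$ with $N\le N_0$, apply Lemma~\ref{lem:chain}. For $t<N$, take $f_t$ to be the number of reads in that removal divided by $T$. Take $f_N$ to be the indicator of nonzero error. After averaging, the failure probability is at most
\[
0.01+e^{N_0\epsilon}\big(N_0\delta+N_0q/T+0.05\big)\le0.01+e^{0.01}\cdot0.07<0.1.
\]

\paragraph{No such decoder exists.} Run the decoder $m=2S$ times on the same $(s,\D_0,h_0)$, with independent keys $a^{(1)},\dots,a^{(m)}$ and independent coins. By Jensen's inequality, all runs succeed with probability at least $0.9^m$.

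Now replace $h_0$ by any fixed model $h$. Before run $t$, condition on the pointer records, on the keys and coins of the earlier runs, on all records read so far, and on the bits $s_{a^{(1)}},\dots,s_{a^{(t-1)}}$. This determines which earlier runs succeeded, and it reveals at most $(t-1)(T+1)$ bits of $s$. The other bits of $s$ and the keys of the unread entry records remain independent and uniform.

The bit $s_{a^{(t)}}$ has already been revealed with probability at most $(t-1)(T+1)/R$. One of the new reads has key $a^{(t)}$ with probability at most $T/R$. If neither happens, the output is independent of $s_{a^{(t)}}$. Because $m(T+1)=2Sqn/V+4S\le6V\le R/10$, run $t$ succeeds with conditional probability at most $1/2+m(T+1)/R\le0.6$.

A union bound over the $2^S$ possible models gives $0.9^{2S}\le2^S\,0.6^{2S}$. This says $2.25^S\le2^S$, a contradiction. \qed

\subsection{Hard Pairs of Distributions}

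\begin{lemma}\label{lem:pairs}
Let $k\ge2$ be even and $\gamma_0=1/(64k^{5/2})$. There are a number $\rho\in[ck^{-4},1/2]$, a distribution $U$, and a finite family of pairs of distributions $(P_a^+,P_a^-)$, all on records with features in $\R\be_0\oplus\R^{32k}$, such that:
\begin{enumerate}[(i)]
\item For each $a$ and each sign $s$, there is a unit vector $\bw\in\R^{32k}$ such that $P_a^s$-almost every record either equals $(\be_0,+1)$, or has $\bx\in\R^{32k}$ and $y\bw^\top\bx\ge\gamma_0$.
\item $\rho P_a^\pm\le U/2$ as measures.
\item Every classifier $h$ satisfies $\err_{P_a^+}(h)+\err_{P_a^-}(h)\ge1/8$.
\item For uniform $a$ and every measurable $\chi$ with values in $[0,1]$,
$\ \E_a\big|\rho\int\chi\,d(P_a^+-P_a^-)\big|\le2^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Matching moments on the line.} Let $\tau=\cosh(1/k)$ and $\eta=(\tau-1)/2$, so that $1/(4k^2)\le\eta\le0.1$. Let $t_j=\cos(j\pi/k)$ for $0\le j\le k$, and let
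\[
c_j=\prod_{l\ne j}\frac{\tau-t_l}{t_j-t_l}.
\]
By Lagrange interpolation, $\sum_jc_jg(t_j)=g(\tau)$ for every polynomial $g$ of degree at most $k$. We have $c_0\ge1$, and $c_j$ has sign $(-1)^j$. Taking for $g$ the Chebyshev polynomial of degree $k$ gives $\sum_j|c_j|=\cosh1<2$.

The map $t\mapsto1+\eta-t$ sends $\tau$ to $-\eta$. It sends $t_j$ to a point $b_j\in[\eta,2+\eta]$, with $b_0=\eta$. Writing $\Delta_b$ for the point mass at $b$, the positive measures
\[
\sum_{j\text{ even}}c_j\Delta_{b_j}\qquad\text{and}\qquad\Delta_{-\eta}+\sum_{j\text{ odd}}|c_j|\Delta_{b_j}
\]
have the same moments of orders $0,\dots,k$, and their common mass is at most $2$. Normalize them and convolve each with the uniform distribution on $[-\eta/2,\eta/2]$. This gives densities $\mu$ and $\nu$, respectively, that have the same first $k$ moments, are at most $4k^2$, and vanish outside $[-3,3]$. Furthermore, $\mu$ vanishes below $\eta/2$. If $\lambda$ is the uniform density on $[\eta/2,3\eta/2]$, then $\mu(t)\ge\lambda(t)/2$ and $\nu(t)\ge\lambda(-t)/2$.

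\emph{Hiding a direction.} Let $\varphi$ be the standard Gaussian density. Put $f=\mu/\varphi$ and $g=\nu/\varphi$. Both are at most $B=4k^2/\varphi(3)$. Set $\rho=1/(2B^2)$ and $r=16k$. Under $U$, let $y$ be uniform and let $\bx=(\bx_1,\bx_2)\in\R^r\times\R^r$ be an independent standard Gaussian vector. For $a\in\{\pm r^{-1/2}\}^r$, define
\[
\frac{dP_a^+}{dU}=f(ya^\top\bx_1)\,g(ya^\top\bx_2),\qquad
\frac{dP_a^-}{dU}=g(ya^\top\bx_1)\,f(ya^\top\bx_2).
\]
To obtain features in the unit ball, push all these distributions forward under one map. It sends $(\bx,y)$ to $(\bx/(2\sqrt r),y)$ if $\|\bx\|_2\le2\sqrt r$, and to $(\be_0,+1)$ otherwise. This map preserves (ii) and (iv), so we check them before applying it.

Property (ii) is immediate. Property (i) holds with $\bw=(a,0)$ for $s=+$ and $\bw=(0,a)$ for $s=-$, since $\eta/(4\sqrt r)\ge\gamma_0$.

For (iii), let $W$ be defined like $P_a^+$, with $\lambda(t)$ and $\lambda(-t)$ in place of $\mu$ and $\nu$. Let $W'$ be $W$ with its label flipped. Then $P_a^+\ge W/4$ and $P_a^-\ge W'/4$. Under $W$ we have $\E\|\bx\|_2^2\le2r$, so $\|\bx\|_2\le2\sqrt r$ with probability at least $1/2$. At each such $\bx$, a classifier errs on at least one of the two labels. This gives (iii).

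For (iv), let $\psi=f-g$. Then $|\psi|\le B$, and the Hermite coefficients of $\psi$ of degree at most $k$ vanish. The density of $P_a^+-P_a^-$ is $F_a-F_a'$, where $F_a=\psi(ya^\top\bx_1)g(ya^\top\bx_2)$ and $F_a'$ is the same function with $\bx_1$ and $\bx_2$ exchanged. For standard Gaussians $X,X'$ with correlation $t$, the Hermite expansion gives $|\E\,\psi(X)\psi(X')|\le|t|^{k+1}B^2$. Therefore $|\langle F_a,F_b\rangle|\le B^4(a^\top b)^k$ in $L^2(U)$. The even moments of a Rademacher sum are at most those of a Gaussian of the same variance, so for independent uniform $a,b$,
\[
\E(a^\top b)^k\le(k/r)^{k/2}=4^{-k}.
\]
Let $\sigma_a$ be the sign of $\langle\chi,F_a\rangle$. By the Cauchy--Schwarz inequality,
\[
\E_a|\langle\chi,F_a\rangle|=\langle\chi,\E_a\sigma_aF_a\rangle\le\big(\E_{a,b}|\langle F_a,F_b\rangle|\big)^{1/2}\le B^22^{-k}.
\]
The same bound holds for $F_a'$. Adding the two and multiplying by $\rho$ gives (iv).
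\end{proof}

Write $G_a=\rho(P_a^+-P_a^-)/2$, and let $\|\cdot\|$ denote the total mass of the absolute value of a signed measure. Then $\|G_a\|\le1$.

\begin{lemma}\label{lem:channel}
Let $\Phi(\cdot\mid z)$ be a Markov kernel from records to models and let $\Psi$ be a distribution over models, neither depending on $a$. Suppose that $\Phi(\T\mid z)\le e\Psi(\T)+\delta'$ for all $z$ and $\T$. Then
\[
\E_a\Big\|\int\Phi(\cdot\mid z)\,G_a(dz)\Big\|\le2\cdot2^{-k}+\delta'.
\]
\end{lemma}

\begin{proof}
Take a jointly measurable density of the part of $\Phi(\cdot\mid z)$ that is absolutely continuous with respect to $\Psi$, and let $\phi(h\mid z)$ be its minimum with $e$. The remainder $\Phi(\cdot\mid z)-\phi(\cdot\mid z)\Psi$ is a positive measure of mass $\sup_\T[\Phi(\T\mid z)-e\Psi(\T)]\le\delta'$. It contributes at most $\delta'\|G_a\|\le\delta'$. The rest contributes
\[
\int\E_a\Big|\int\phi(h\mid z)\,G_a(dz)\Big|\,\Psi(dh)\le\frac e2\,2^{-k},
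\]
by Lemma~\ref{lem:pairs}(iv) with $\chi=\phi(h\mid\cdot)/e$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:private} and~\ref{thm:det}}

Put $\hat q=q$ for Theorem~\ref{thm:private} and $\hat q=0$ for Theorem~\ref{thm:det}. In both cases $A$ is private on datasets with more than $n$ records. Let $k$ be the least even integer that is at least $\log_2n$, and take $\rho$ and $\gamma_0$ from Lemma~\ref{lem:pairs}. For a small universal constant $c_1\le1/200$, set
\[
m=\frac{c_1n}{1+(\epsilon+\sqrt\delta)n+\sqrt{\hat qn}},\qquad
\theta=\frac m{4n},\qquad
p=\frac{\theta\rho}{1-\theta+\theta\rho}.
\]
Then $m\le n$, $\theta\rho\le p<1$, and
\begin{equation}\label{eq:small}
m\epsilon,\quad m\delta,\quad m2^{-k},\quad m^2(\delta+\hat q/n)\quad\text{are all at most }c_1.
\end{equation}

\paragraph{The distributions.} Let $K_0=\lfloor\gamma_0^2/\gamma^2\rfloor-1$ and $K=\min\{K_0,\lfloor1/p\rfloor\}$. For $C$ large enough, $K_0\ge\gamma_0^2/(2\gamma^2)\ge1$. Place $K$ copies of the construction of Lemma~\ref{lem:pairs} in orthogonal blocks that share the extra coordinate $\be_0$. This takes $32kK+1\le\gamma^{-2}\le d$ dimensions.

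In each block $\ell$, draw $(a,s)$ independently and uniformly, and let $P^{(\ell)}$ be the corresponding copy of $P_a^s$. Let
\[
P=(1-Kp)\,\Delta_{(\be_0,+1)}+p\sum_{\ell=1}^KP^{(\ell)}.
\]
The normalized sum of $\be_0$ and the $K$ vectors from Lemma~\ref{lem:pairs}(i) shows that $P$ has margin $\gamma_0/\sqrt{K+1}\ge\gamma$.

Let $I$ contain each identifier independently with probability $1-\theta+\theta\rho$, and let $\D\sim P^I$. We will show that for each block $\ell$, and for every choice of the parameters in the other blocks,
\begin{equation}\label{eq:block}
\E\big[\err_{P^{(\ell)}}(A(\D));\ |I|\ge n\big]\ge1/200.
\end{equation}
Summing over blocks gives $\alpha\ge Kp/200\ge\min\{1/2,\,K_0\theta\rho\}/200$. Since $K_0\rho\ge c/(\gamma^2k^9)$, this proves both theorems.

\paragraph{The removal sequence.} Fix $\ell$ and the other blocks. Write $P=pP_a^s+(1-p)Q$, where the \emph{background} distribution $Q$ does not depend on the parameters $(a,s)$ of block $\ell$. Let $\bar P_a=(P_a^++P_a^-)/2$. For $\sigma\in\{-1,0,1\}$, define a distribution $\Lambda_\sigma$ over tagged records by giving its restriction to each of three tags:
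\[
\textsf{early}:\ \tfrac12U-\sigma G_a,\qquad
\textsf{late}:\ \tfrac12U-\rho\bar P_a,\qquad
\textsf{kept}:\ \rho\bar P_a+\sigma G_a.
\]
These measures are nonnegative by Lemma~\ref{lem:pairs}(ii). We use three facts about them.
\begin{enumerate}[(a)]
\item Under every $\Lambda_\sigma$, the record has distribution $U$.
\item Under $\Lambda_0$, the tag is \textsf{early} with probability $1/2$, independently of the record.
\item For $\sigma=s\in\{\pm1\}$, the \textsf{kept} part is $\rho P_a^s$.
\end{enumerate}

Draw $N\sim\mathrm{Bin}(2n,\theta)$. Independently fill slots $1,\dots,N$ from $\Lambda_s$ and slots $N+1,\dots,2n$ from $Q$. Assign identifiers to the slots by a uniform permutation $\pi$. Let $\D_{\rm end}$ consist of the \textsf{kept} records and the background records. By (c) and the choice of $p$, the dataset $\D_{\rm end}$ has the same distribution as $\D$ in~\eqref{eq:block}.

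Since $\E N=m/2$, we have $N\le m$ with probability at least $1/2$, and in that case at least $n$ records survive. Fix such an $N$ from now on. It suffices to prove that
\begin{equation}\label{eq:goal}
\E\big[\err_{P_a^s}(A(\D_{\rm end}))\mid N\big]\ge1/100.
\end{equation}

Train $A$ on all $2n$ records. Use $M$ to remove the \textsf{early} records in slot order, and then the \textsf{late} records in slot order. Neither $A$ nor $M$ sees the tags or the slot numbers. For $0\le t\le N$, let $H_t^{a,s}$ be the distribution of the final model when slots $1,\dots,t$ are filled from $\Lambda_0$ instead of $\Lambda_s$. Then $H_0^{a,s}$ is the true experiment, and $H_N^{a,s}$ does not depend on $s$.

\paragraph{One hybrid step.} Fix $s$ and $1\le t\le N$. Let $\omega$ consist of $\pi$, the records and tags of all slots other than $t$, and an extra independent record $z^\circ\sim Q$. Given $a$, it is independent of slot $t$ and has the same distribution in hybrids $t-1$ and $t$. Let $\omega_0$ consist of $\pi$, $z^\circ$, the records of the other slots without their tags, and the set of slots before $t$ that are \textsf{early}. By (a) and (b), \emph{the distribution of $\omega_0$ does not depend on $a$}.

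Let $\Phi^{\sf early}_\omega(\cdot\mid z)$ and $\Phi^{\sf kept}_\omega(\cdot\mid z)$ be the distributions of the final model when slot $t$ holds $z$ with the indicated tag. The \textsf{late} parts of $\Lambda_s$ and $\Lambda_0$ agree, so
\begin{equation}\label{eq:hybrid}
H_{t-1}^{a,s}-H_t^{a,s}=s\,\E_\omega\int\big(\Phi^{\sf kept}_\omega(\cdot\mid z)-\Phi^{\sf early}_\omega(\cdot\mid z)\big)\,G_a(dz).
\end{equation}
We bound the two terms separately.

\emph{The early term.} Consider the model just after slot $t$ is removed. Its distribution $\Phi(\cdot\mid z)$ is determined by $z$ and $\omega_0$. The dataset $\D'$ at that moment is determined by $\omega_0$ alone. Lemma~\ref{lem:chain} and $N\epsilon\le1$ give
\[
\Phi(\T\mid z)\le e\Pr[A(\D')\in\T]+eN\delta.
\]
The remaining removals form a Markov kernel that depends on $\omega$ but not on $z$, and a Markov kernel cannot increase $\|\cdot\|$. We apply Lemma~\ref{lem:channel} for each $\omega_0$ and then average, which is valid because $\omega_0$ is independent of $a$. This gives
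\begin{equation}\label{eq:early}
\E_a\Big\|\E_\omega\int\Phi^{\sf early}_\omega(\cdot\mid z)\,G_a(dz)\Big\|\le2\cdot2^{-k}+eN\delta.
\end{equation}

\emph{The kept term.} Let $\D_j[z]$ be the dataset after $j$ removals when slot $t$ holds $z$ and is kept, and let $i_j$ be the next request. Define a \emph{masked} run that starts from the same $h_0\sim A(\D_0[z])$ and uses the same coins, but gives $M$ the datasets $\D_j[z^\circ]$. In the masked run, $z$ matters only through $h_0$. By privacy,
\[
\Pr[A(\D_0[z])\in\T]\le e\Pr[A(\D_0[z^\circ])\in\T]+\delta.
\]
The argument for the early term therefore bounds the contribution of the masked run by $2\cdot2^{-k}+\delta$.

It remains to compare the true and masked runs. Let $f_j(h,r)$ be the indicator of
\[
M(h,\D_j[z],i_j;r)\ne M(h,\D_j[z^\circ],i_j;r),
\]
and let $f_j=0$ if no request remains. The two runs coincide if every $f_j$ vanishes along the true run. We claim that for all $a$, $z$ and $j$,
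\begin{equation}\label{eq:touch}
\E_\omega\,\E_{h\sim A(\D_j[z]),\,r}\,f_j(h,r)\le e\hat q/n+\delta.
\end{equation}

For Theorem~\ref{thm:det}, consider the set of pairs $(h,h')$ with $h'\ne M(h,\D_j[z^\circ],i_j)$. Since $M$ is deterministic, this set has probability zero when the dataset is $\D_j[z^\circ]$. Protection of retained records gives it probability at most $\delta$ when the dataset is $\D_j[z]$. This is~\eqref{eq:touch}.

For Theorem~\ref{thm:private}, $f_j(h,r)=1$ implies that $M(h,\D_j[z^\circ],i_j;r)$ reads the identifier $\pi(t)$. By privacy, we may evaluate the probability of this event under $h\sim A(\D_j[z^\circ])$, at the price of a factor $e$ and an additive $\delta$. Now slot $t$ holds a draw from $Q$ and is never removed, exactly like the $2n-N\ge n$ background slots. Given the dataset $\D_j[z^\circ]$, the request $i_j$, and the set of identifiers of these slots, $\pi(t)$ is uniform on that set. It is therefore read with probability at most $q/n$. This proves~\eqref{eq:touch}.

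By Lemma~\ref{lem:chain} and~\eqref{eq:touch}, for every $a$ and $z$ the two runs differ with probability at most $\beta=eN(2\delta+e\hat q/n)$, averaged over $\omega$. Since $\|G_a\|\le1$,
\begin{equation}\label{eq:kept}
\E_a\Big\|\E_\omega\int\Phi^{\sf kept}_\omega(\cdot\mid z)\,G_a(dz)\Big\|\le2\cdot2^{-k}+\delta+2\beta.
\end{equation}

\paragraph{Completing the proof.} Insert~\eqref{eq:early} and~\eqref{eq:kept} into~\eqref{eq:hybrid}, and sum over $t$ and both signs $s$. For a universal constant $C'$,
\[
\E_a\big\|H_0^{a,+}-H_0^{a,-}\big\|\le C'\big(N2^{-k}+N^2(\delta+\hat q/n)\big)\le2C'c_1\le1/20,
\]
by~\eqref{eq:small}, once $c_1$ is small enough. So the total variation distance is at most $1/40$ on average over $a$. By Lemma~\ref{lem:pairs}(iii), the final model has expected error at least $\frac12(\frac18-\frac1{40})=\frac1{20}$ on $P_a^s$, for uniform $(a,s)$. A last application of Lemma~\ref{lem:chain}, to this error, gives
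\[
\E\big[\err_{P_a^s}(A(\D_{\rm end}))\mid N\big]\ge\frac1{20e}-N\delta\ge\frac1{100}.
\]
This is~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{A finite class.} Let $t=\gamma^{-1}\sqrt{2\ln n}$, and let $\kappa=e^{-O(t^2)}$ be the probability that a standard Gaussian exceeds $t$. Let $\mathcal W$ consist of $\lceil\kappa^{-1}\ln n\rceil$ independent standard Gaussian vectors in $\R^d$, so that $\ln|\mathcal W|=O(\Gamma)$.

Suppose that the unit vector $\bw^*$ separates $P$ with margin $\gamma$. With probability at least $1-1/n$, some $\bw\in\mathcal W$ has $\bw^\top\bw^*\ge t$. For the first such $\bw$, the component orthogonal to $\bw^*$ is still standard Gaussian, so its expected error is at most $e^{-t^2\gamma^2/2}=1/n$. Hence $\E\min_{\bw\in\mathcal W}\err_P(\bw)\le2/n$.

For the last claim of the theorem, let $\mathcal W$ instead be a fixed $\gamma/2$-net of the unit sphere. It has at most $(5/\gamma)^d$ elements and contains a classifier with zero error.

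\paragraph{A private learner.} On a sample of $s\le2n$ records, let $X(\bw)$ be the number of mistakes of $\bw$. The learner $B_\epsilon$ draws $\mathcal W$ and outputs $\hat\bw\in\mathcal W$ with probability proportional to $e^{-\epsilon X(\hat\bw)/2}$. Adding, removing or replacing a record changes each output probability by a factor of at most $e^\epsilon$. For $\epsilon>0$, the Gibbs variational principle gives
\[
\E X(\hat\bw)\le\E\min_{\bw\in\mathcal W}X(\bw)+\frac{2\ln|\mathcal W|}\epsilon\le4+\frac{2\ln|\mathcal W|}\epsilon.
\]
For each fixed $\bw$, we have $\E e^{-X(\bw)}=(1-(1-e^{-1})\err_P(\bw))^s\le e^{-s\,\err_P(\bw)/2}$. Jensen's inequality then gives $\E\max_{\bw\in\mathcal W}[s\,\err_P(\bw)/2-X(\bw)]\le\ln|\mathcal W|$. Together, these bounds show that $B_\epsilon$ has expected error $O(\Gamma/(\epsilon s))$ for $s\ge1$. Taking $A=B_\epsilon$ and the identity mechanism proves (i).

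\paragraph{Subsampling.} Fix a prime $\ell\in(2n,4n]$ and a multiple $p\in[0,1]$ of $1/\ell$. Draw a uniform seed $(r_1,r_2)\in\mathbb Z_\ell^2$ and let
\[
J=\{i\in I:\ (r_1i+r_2\bmod\ell)<p\ell\}.
\]
The events $i\in J$ have probability $p$ and are pairwise independent. The model consists of the seed and the output of $B_1$ on the records in $J$. This learner is private, and with the net it has size $O(\Gamma+\ln n)$. For $p>0$, Chebyshev's inequality gives $\Pr[|J|<pn/2]\le4/(pn)$, so the error is $O(\Gamma/(pn))$.

To remove $i$, keep the model if $i\notin J$. Otherwise read the records in $J\setminus\{i\}$ and run $B_1$ on them again. For every seed, the result is distributed exactly as a model trained without $i$. The cost is at most $2np^2$. For (ii), let $p$ be $\sqrt{q/(2n)}$ rounded down to a multiple of $1/\ell$. If this gives $p=0$, the claimed error bound exceeds $1$. Otherwise the rounding loses a factor of at most $2$.

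For (iii), round $\sqrt\delta$ down in the same way. Append to the model an independent uniform number $\xi_i\in[0,1]$ for every $i\in I$. These numbers are not used in training. When removing $i$, use $\xi_i$ as the randomness of $B_1$ if re-training is needed, and erase $\xi_i$ in either case. This mechanism is deterministic and exact.

Finally, fix $j\ne i$ and condition on the seed. If $j\notin J$, neither model depends on $z_j$. If $j\in J$ and $i\notin J$, the pair of models is a post-processing of the single run of $B_1$ in training. The remaining case, $i,j\in J$, has probability $p^2\le\delta$. So the retained records are protected. \qed

\end{document}
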